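# Estimating controlled direct effects from many weak proxies: a sharp threshold and the minimax exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audits of clinical decisions must separate the direct effect of a patient attribute from its effect through unobserved health. Liu, Altman and Syrgkanis identify the direct effect with a Neyman orthogonal moment built from two sets of proxies, and obtain confidence intervals in fixed dimension. In this work, we extend their theorem to many weak proxies and find the point at which root-$n$ inference stops being possible. Let $p\le n$ be the geometric mean of the two comparable proxy dimensions. Suppose the nonzero singular values of the proxy cross-covariance have order $\sqrt{p/n}$ and are at least $\sigma\sqrt{p/n}$. For $\sigma>1$ we construct asymptotically exact confidence intervals of length $O_P(n^{-1/2})$. They need neither sparsity nor Gaussianity, and the mediator may have any dimension $o(p)$. For $\sigma<1$, root-$n$ estimation is impossible if the mediator dimension may grow. If it may reach $\sqrt p$, the minimax rate is
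$$n^{-1/2}\,p^{\frac12-\frac2\pi\arctan\sigma+o(1)}.$$

*Keywords:* proximal causal inference, hidden mediators, weak proxies, minimax rates

## 1 Introduction

Two groups of patients may be diagnosed at different rates because their health differs, or because clinicians treat them differently. These explanations are hard to separate, since health is recorded only through noisy measurements. Liu, Altman and Syrgkanis [1] model health as a hidden mediator with two sets of proxies. Their main result, Theorem 2 of [1], combines a primal and a dual linear equation into a Neyman orthogonal moment that identifies the controlled direct effect. Confidence intervals follow when both equations can be solved accurately from the data.

Medical databases supply proxies in large numbers, and many of them are weak. The sampling error in their cross-covariance can then be as large as the cross-covariance itself. Orthogonality removes only the first-order effect of this error, so it no longer gives a guarantee.

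In this work, we determine how weak the proxies can be. We keep the moment of [1], but replace its nuisance parameters by polynomials that are estimated jointly and without bias. This gives root-$n$ inference above an explicit threshold. Below the threshold we prove upper and lower bounds with the same exponent. The lower bound is attained by linear structural models on the causal graph of [1], with a binary attribute.

*Scope:* We strengthen the inferential conclusion of [1]. We retain its exclusion restrictions and partial linearity, and we analyze no patient data.

## 2 Method

### 2.1 Background

#### 2.1.1 Overview

Let $D$ be the attribute, $Y$ the outcome, $M$ the hidden mediator, $X$ and $Z$ the outcome and treatment proxies, and $W$ the observed confounders. Until Section 3.2, each variable stands for its residual after subtracting its conditional mean given $W$. We observe $n$ independent copies of $O=(X;Z;D;Y)$.

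Under the graph and the assumptions of Lemma 1 of [1], the controlled direct effect $\theta$ satisfies, for some $h$,
$$\mathbb E[(Y-X^\top h-D\theta)(Z;D)]=0.\tag{Primal}$$
Suppose that the following equation also has a solution:
$$\mathbb E[X(D-\gamma^\top Z)]=0.\tag{Dual}$$
Let $h_*,\gamma_*$ be the minimum norm solutions, and put
$$V=D-\gamma_*^\top Z,\qquad J=\mathbb E[DV],\qquad \Sigma=\mathbb E[ZX^\top].$$
Theorem 2 of [1] states that, if $J\ne0$, the equation $\mathbb E[(Y-X^\top h_*-D\theta)V]=0$ identifies $\theta$ and is Neyman orthogonal. The rank of $\Sigma$ is at most the dimension of $M$.

#### 2.1.2 Related works

The dual equation builds on Chen [2] and Bennett et al. [3]. The closest work on many proxies is Deaner [4], who lets the numbers of proxies and latent factors grow. He gives sufficient conditions for root-$n$ inference with a first-order doubly robust estimator. Wang, Chan and Ye [5] allow many weak treatment proxies, with an identified parameter of fixed dimension. In our setting both sets of proxies may be proportional to $n$, the bridge need not be unique, and $\Sigma$ is no larger than its sampling error. To our knowledge, neither the threshold for root-$n$ inference nor the exponent below it was known.

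U-statistics of growing order are used to estimate forms in an inverse Gram matrix in the theory of higher-order influence functions [6–8]. Kong and Valiant [9] combine unbiased chain estimates with polynomial approximation. Lu [10] obtains matching bounds for a regression coefficient in proportional dimension, using spiked designs for the lower bound. The matrix we invert is a rectangular, rank-deficient cross-covariance, so the pole of the inverse lies in its spectrum.

Our threshold coincides with the threshold for detecting one canonical correlation between whitened Gaussian views; see Du, Hu and Lepsveridze [11]. Our second-moment calculation is of the kind used there. Sums over paths and cycles with distinct indices are a known way to reach such thresholds [12, 13]. We also borrow the use of duality and complex analysis in minimax problems from Polyanskiy and Wu [14], and the reduction to rank one through a sequence of priors from Thépaut and Verzelen [15].

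### 2.2 Our method

Fix $\kappa\ge32$ and $0<\sigma<\kappa$. Let $X$ and $Z$ have at most $p_X$ and $p_Z$ coordinates, where
$$\kappa^{-1}\le p_X/p_Z\le\kappa,\qquad p=\sqrt{p_Xp_Z}\to\infty,\qquad p\le n.$$
Put $s=\sqrt{p/n}$ and fix an integer sequence $r=o(p)$. The class $\mathcal P_n(\sigma)$ consists of the laws with the following properties.

- **(A1)** The primal and dual equations are solvable, $\|h_*\|,\|\gamma_*\|\le\kappa$, and $|J|\ge1/\kappa$.
- **(A2)** $\Sigma$ has rank at most $r$, and its nonzero singular values lie in $[\sigma s,\kappa s]$.
- **(A3)** $\|\mathbb E[OO^\top]\|\le\kappa$, and $\operatorname{Var}(O^\top BO)\le\kappa\|B\|_F^2$ for every matrix $B$.
- **(A4)** $\mathbb E(u^\top X)^2\le\|u\|^2$ for $u\in\ker\Sigma$, and $\mathbb E(u^\top Z)^2\le\|u\|^2$ for $u\in\ker\Sigma^\top$.

Condition (A1) is the hypothesis of Theorem 2 of [1], made uniform. Condition (A3) holds, for example, for bounded linear images of independent standardized variables with bounded fourth moments. Condition (A4) fixes the units of the proxy noise. When $p\asymp n$, the upper bounds in (A1) and (A2) follow from the other conditions after enlarging $\kappa$.

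Write $\bar X=(X;D;Y)$ and $\bar Z=(Z;D)$. For the confidence interval only, we add a nondegeneracy condition.

- **(A5)** If the $(D,Y)$ entry of $B$ is $1$, then $\xi=\bar Z^\top B\bar X$ satisfies $\operatorname{Var}\xi\ge1/\kappa$ and $\mathbb E|\xi-\mathbb E\xi|^3\le\kappa(\operatorname{Var}\xi)^{3/2}$.

**The estimator.** Define
$$G_i=\begin{pmatrix}0&\bar X_i\bar Z_i^\top\\ \bar Z_i\bar X_i^\top&0\end{pmatrix},\qquad G=\mathbb E G_i,\qquad H=QGQ/s,$$
where $Q$ projects onto the $X$ and $Z$ coordinates. Let $e_D$ select $D$ in the $\bar Z$ block. For a linear combination $T$ of $Y$ and $D$, let $e_T$ select $T$ in the $\bar X$ block.

Take an even real polynomial $f$ with $f(0)=1$, and put $q(z)=(1-f(z))/z$. Lemma 1 in the Appendix supplies an $f$ of degree $O(\log p)$ that is small on the nonzero spectrum of $H$. Then $q(H)$ approximates the pseudoinverse of $H$. Set
$$x=e_D-q(H)QGe_D/s,\qquad y=e_T-q(H)QGe_T/s.\tag{1}$$
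The quantity $x^\top G_jy$ has the form $(D_j-\gamma^\top Z_j)(T_j-h^\top X_j)$, with $\gamma$ and $h$ polynomial in $G$.

1. Hold out $n_2=\lfloor n/L\rfloor$ observations, for a large fixed integer $L$. The other $n_1$ form the training set.
2. For each held-out $j$, expand $x^\top G_jy$ into monomials in $G$. In a monomial with $k$ factors $G$, replace them by $G_{i_1},\dots,G_{i_k}$ and average over ordered tuples of *distinct* training indices. Call the result $\hat m_T(O_j)$.
3. Let $\bar m_T$ be the held-out mean of $\hat m_T$, and return $\hat\theta=\bar m_Y/\bar m_D$. Let $\hat v$ be the held-out sample variance of $\hat m_Y-\hat\theta\hat m_D$.

The procedure does not use the rank of $\Sigma$. Define
$$\alpha=\min\Big\{1,\ \frac4\pi\arctan\sigma\Big\}.$$

**Theorem 1 (Estimation and inference).** *One can choose $f$ and $L$, using only $\sigma,\kappa,p$ and the $\epsilon$ in (b), so that the following hold uniformly over $\mathcal P_n(\sigma)$.*

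*(a) If $\sigma>1$, then $\hat\theta-\theta=O_P(n^{-1/2})$. Under (A5), also*
$$\sqrt{n_2}\,\bar m_D(\hat\theta-\theta)/\sqrt{\hat v}\ \to_d\ N(0,1),$$
*and the resulting confidence interval has length $O_P(n^{-1/2})$.*

*(b) If $\sigma\le1$ and $\epsilon>0$, then $\hat\theta-\theta=O_P\big(n^{-1/2}p^{(1-\alpha)/2+\epsilon}\big)$.*

*(c) If $\sigma>1$ and $X,Z$ have only $o(p)$ coordinates, then (A4) can be dropped, and*
$$\hat\theta-\theta=\frac1{n_2}\sum_{j\text{ held out}}\frac{(Y_j-X_j^\top h_*-D_j\theta)V_j}{J}+o_P(n^{-1/2}).$$

Part (c) covers the fixed-dimensional setting of [1]: take $p_X=p_Z=\lfloor\delta n\rfloor$ with $\delta$ small and $\kappa$ large. Averaging over the $L$ folds then recovers the asymptotic variance in [1].

## 3 Results

### 3.1 The threshold and the exponent are sharp

**Theorem 2 (Lower bound).** *Let $\sigma<1$, $r\to\infty$ and $m=\min\{r,\lfloor\sqrt p\rfloor\}$. For every $\epsilon>0$ and every sequence of estimators $\tilde\theta$,*
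$$\sup_{P\in\mathcal P_n(\sigma)}P\big(|\tilde\theta-\theta|>n^{-1/2}m^{1-\alpha-\epsilon}\big)\to1.$$
*The supremum may be restricted to laws that satisfy (A5) and come from linear structural models obeying Lemma 1 of [1], with a binary attribute and Gaussian errors.*

The rate $n^{-1/2}$ cannot be improved for any $\sigma$. Indeed, the class contains $Y=\theta D+N(0,1)$ for $|\theta|\le1$, with $D=\pm\frac12$ and proxies that are independent noise. Together with the two theorems, this gives the following.

**Corollary.** *If $r\to\infty$, root-$n$ estimation over $\mathcal P_n(\sigma)$ is possible for $\sigma>1$ and impossible for $\sigma<1$. If $r\ge\sqrt p$, the minimax rate in probability is $n^{-1/2}p^{(1-\alpha)/2+o(1)}$ for every $\sigma$.*

For example, when $p\asymp n$, the rate is $n^{-1/3+o(1)}$ at $\sigma=1/\sqrt3$ and $n^{-1/4+o(1)}$ at $\sigma=\sqrt2-1$.

### 3.2 Removing the confounders $W$

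**Proposition 3.** *Let the true residual vector $O$ have its law in $\mathcal P_n(\sigma)$.*

*(i) Suppose we observe $O+\nu(W)$, where $\nu$ is the error of regressions fitted on independent data. Assume that this vector satisfies (A3), and (A5) where it is used. If*
$$\sup_{\|u\|=1}\mathbb E(u^\top\nu)^4\to0,\qquad \|\mathbb E[\nu_{\bar Z}\nu_{\bar X}^\top]\|=o(n^{-1/2}),$$
*then Theorem 1 still holds.*

*(ii) Suppose we observe $O+B\phi$ and $\phi=\phi(W)\in\mathbb R^d$, which jointly satisfy (A3). Assume that $d=o(p)$, $\mathbb E[\phi\phi^\top]=I$, and $B$ is unknown with $\|B\|^2\le\kappa s$. For any $\sigma'<\sigma$, appending a suitable multiple of $\phi$ to both proxy vectors gives a law in $\mathcal P_n(\sigma')$ with the same $\theta$. Here $\kappa$ is enlarged, and $d$ is added to $r,p_X,p_Z$.*

Part (i) is the analogue of the product-rate condition in [1]. Part (ii) shows that, when $p\asymp n$, unknown bounded linear effects of $o(n)$ confounders change neither the threshold nor the exponent.

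## 4 Discussion

### 4.1 Limitations

At and below the threshold, the bounds match only up to $p^{o(1)}$. We do not determine the exponent for $r$ much smaller than $\sqrt p$, and Theorem 2 says nothing about bounded $r$. When $p=o(n)$, condition (A2) requires the nonzero singular values to have a common order. The estimator needs bounds on these singular values, and its direct evaluation takes $n^{O(\log p)}$ operations.

### 4.2 Interpretation and application of results

For whitened proxies, the singular values of $\Sigma$ are canonical correlations. An analyst should compare them with $(p_Xp_Z)^{1/4}/\sqrt n$. For the full proxy sets in [1], with $n=502411$, $p_X=65$ and $p_Z=196$, this asymptotic benchmark is about $0.015$.

In the models of Theorem 2, every proxy is valid, both equations are solvable, and $J=\operatorname{Var}D$. Validity of the proxies and strength of the instrument $V$ therefore do not guarantee root-$n$ inference. The weak directions of the mediator matter as well.

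## Appendix A. Proof of main theoretical claims

Constants $C$ do not depend on $n$ or on the law, and all $o(1)$ terms are uniform.

### A.1 Approximation on a slit disk

#### A.1.1 Intuition

The bias of the estimator depends on the size of $f$ on the nonzero spectrum of $H$. Its variance depends on the size of $f$ near the unit disk. When these two sets overlap, harmonic measure determines the best trade-off.

#### A.1.2 Proofs

For $\rho>\sigma$, remove the slits $\pm[\sigma,\rho)$ from the disk $|z|<\rho$. On this simply connected domain, let $w_\rho$ be the bounded harmonic function with boundary values $1$ on the circle and $0$ on the slits.

The map $z\mapsto(z/\rho+\rho/z)/2$ sends the domain to the complement of $[-b,b]$, where $b=(\sigma/\rho+\rho/\sigma)/2$. It sends $0$ to infinity and the circle to $[-1,1]$. Harmonic measure from infinity is the arcsine law, so
$$w_\rho(0)=\tfrac2\pi\arcsin(1/b)=\tfrac4\pi\arctan(\sigma/\rho).\tag{2}$$

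We use two classical facts [16].

- *Two-constants theorem.* A polynomial bounded by $A$ on the slits and by $B$ on the circle is bounded by $A^{1-w_\rho(z)}B^{w_\rho(z)}$ at $z$.
- *Bernstein–Walsh theorem.* A function holomorphic near a compact set with connected complement has polynomial approximations of degree $k$ whose uniform error on that set decays geometrically in $k$.

**Lemma 1.** *Let $K=\pm[\sigma,\kappa]$ and $0<\epsilon<\alpha/2$. There are $\rho>1$ and a contour $\Gamma\subset\{|z|\ge\rho\}\setminus K$, winding once around each point of $K\cup\{0\}$, with the following property. For all large $p$ there is an even real polynomial $f$ of degree $O(\log p)$, with $f(0)=1$, such that $a_f=\sup_K|f|$ and $b_f=1+\sup_\Gamma|f|$ satisfy:*

*(a) $a_f\le1/p$ and $b_f\le C$, if $\sigma>1$;*

*(b) $a_f^2+b_f^2/\sqrt p\le Cp^{-\alpha/2+\epsilon}$, if $\sigma\le1$.*

*Proof.* All sets below are symmetric in both axes. Averaging over these symmetries makes a polynomial even and real without increasing its bounds.

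(a) Take $1<\rho<\sigma$. Consider the disk $|z|\le\rho$ and two small closed neighborhoods of the components of $K$, all three disjoint. Let $\Gamma$ be their boundary. Apply Bernstein–Walsh to the function that equals $1$ near the disk and $0$ near the other two sets. Then divide by the value at $0$.

(b) Choose $1<\rho<\rho_1<\rho_2<2$ so that $w=w_{\rho_2}$ has $w(0)>\alpha-\epsilon$. Let $\tilde w$ be its harmonic conjugate with $\tilde w(0)=0$, and put $\Psi=e^{t(w+i\tilde w)}$ for $t>0$. Choose a small $d>0$ such that $w\le\epsilon$ wherever $|z|\le\rho_1$ and $\operatorname{dist}(z,K)\le d$.

The boundary of $\{|z|<\rho_1,\ \operatorname{dist}(z,K)>d\}$ has a part $\Gamma_1$ on the circle $|z|=\rho_1$ and a part $\Gamma_2$ at distance $d$ from $K$. Define
$$g(z)=\frac1{2\pi i}\int_{\Gamma_1}\frac{\Psi(\zeta)}{\zeta-z}\,d\zeta.$$
This function is holomorphic near $K_+=K\cup\{|z|\le\rho\}$, and $|g|\le Ce^t$ on $K_+$.

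The same integral over $\Gamma_1\cup\Gamma_2$ equals $0$ for $z\in K$ and $e^{tw(0)}$ for $z=0$. Since $|\Psi|\le e^{\epsilon t}$ on $\Gamma_2$, we obtain
$$\sup_K|g|\le Ce^{\epsilon t},\qquad g(0)=e^{tw(0)}+O(e^{\epsilon t}).$$
Fix $t$ large and approximate $g/g(0)$ on $K_+$ by a polynomial. After normalization this gives $f_0$ with $f_0(0)=1$ and
$$\sup_K|f_0|<e^{-t(\alpha-2\epsilon)},\qquad \sup_{K_+}|f_0|<e^{t(1-\alpha+\epsilon)}.$$
By continuity, the second bound also holds on a contour $\Gamma$ closely surrounding $K_+$. Take $f=f_0^k$ with $k=\lceil(\log p)/(4t)\rceil$. ∎

**Lemma 2.** *Let $\sigma<\rho<1$, $w_\rho(0)<\alpha'<1$ and $k\ge2$. For all small $\eta>0$ there is a signed measure $\mu$ on $K_\rho=\pm[\sigma,\rho]$, with total mass $0$ and total variation at most $1$, such that*
$$\int\lambda^{-1}d\mu\ge\eta^{\alpha'}/C,\qquad \int\lambda^{-l}d\mu=0\quad(2\le l\le k),\qquad \Big|\int g\,d\mu\Big|\le\eta\sup_{|z|\le\rho}|g|$$
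*for every real polynomial $g$.*

*Proof.* On the real continuous functions on $K_\rho$, define the seminorm
$$\mathcal N(\varphi)=\inf_{g,\,c_2,\dots,c_k}\Big\{\sup_{K_\rho}\Big|\varphi-g-\sum_{l=2}^kc_l\lambda^{-l}\Big|+\eta\sup_{|z|\le\rho}|g|\Big\}.$$
The Hahn–Banach and Riesz theorems give a measure $\mu$ with $|\int\varphi\,d\mu|\le\mathcal N(\varphi)$ and $\int\lambda^{-1}d\mu=\mathcal N(\lambda^{-1})$. Since $\mathcal N$ is invariant under reflection, we may replace $\mu$ by its odd part, which has mass $0$. It remains to bound $\mathcal N(\lambda^{-1})$ from below.

Fix $g$ and the $c_l$. Let $u$ be the expression in braces for $\varphi=\lambda^{-1}$, and put $B=1+\sum|c_l|$. The polynomial
$$z^k\Big(z^{-1}-g(z)-\sum_lc_lz^{-l}\Big)$$
is bounded by $u$ on the slits and by $B+u/\eta$ on the circle. Its coefficients of degree below $k$ are $1$ and the $-c_l$.

We have $w_\rho\le\alpha'$ on a small disk around $0$. The two-constants theorem and Cauchy's estimates on that disk give
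$$B\le Cu^{1-\alpha'}(B+u/\eta)^{\alpha'}.$$
If $u\le\eta B$, this says $B\le2C\eta^{1-\alpha'}B$, which fails for small $\eta$. Hence $u>\eta B$, and so $1\le B\le2Cu\eta^{-\alpha'}$. ∎

### A.2 The variance of a chain

#### A.2.1 Intuition

The estimator is a sum of products of centered matrices $\Xi_i=G_i-G$. Each additional factor multiplies the second moment by about $p$. A direct Cauchy–Schwarz bound on the symmetrized product would lose a factorial. We avoid this loss by showing that two different orderings of the same observations are almost uncorrelated.

#### A.2.2 Proofs

Let $N\le Cp$ be the size of $G$. Put $\Omega_X=\mathbb E[\bar X\bar X^\top]$ and $\Omega_Z=\mathbb E[\bar Z\bar Z^\top]$. Let $\Pi=\operatorname{diag}(\Pi_X,\Pi_Z)$ project onto $\ker\Sigma\oplus\ker\Sigma^\top$ within the proxy coordinates. In case (c) of Theorem 1, take $\Pi=0$ instead. In both cases,
$$\operatorname{rank}(I-\Pi)=o(p),\qquad \Pi_X\Omega_X\Pi_X\preceq\Pi_X,\qquad \Pi_Z\Omega_Z\Pi_Z\preceq\Pi_Z.$$

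A *link* is a deterministic complex matrix $R$ with $\|R\|\le C$ and $\|R\Pi-\omega\Pi\|=o(1)$ for some $|\omega|\le1/\rho$. Here $\rho>1$ comes from Lemma 1. A link is *thin* if we can take $\omega=0$. A *chain* of length $\ell$, with deterministic end vectors $u,v$, is
$$k(O_1,\dots,O_\ell)=u^\top\Xi_1R_1\Xi_2\cdots R_{\ell-1}\Xi_\ell v.$$
For a permutation $\pi$, write $k_\pi=k(O_{\pi(1)},\dots,O_{\pi(\ell)})$.

**Lemma 3.** *Fix $\vartheta\in(\rho^{-2},1)$. Uniformly over chains of length $\ell=O(\log p)$,*
$$\sum_\pi\big|\mathbb E[k\,\overline{k_\pi}]\big|\le C(\vartheta p)^{\ell-1}\|u\|^2\|v\|^2.$$
*If the chain has a thin link, $C$ can be replaced by $o(1)$.*

*Proof.* Assume $\|u\|=\|v\|=1$.

*Step 1: one link.* Fix $\delta>0$ with $(1+\delta)^2\rho^{-2}<\vartheta$. Put $\chi=(p_Z/p_X)^{1/4}$ and
$$A=\operatorname{diag}\big(\chi(\Omega_X+\delta I),\ \chi^{-1}(\Omega_Z+\delta I)\big).$$
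The eigenvalues of $A$ are bounded above and away from zero. Writing $R=\omega\Pi+R(I-\Pi)+o(1)$ gives
$$R^*AR\preceq B:=(1+\delta)^2|\omega|^2\operatorname{diag}(\chi\Pi_X,\chi^{-1}\Pi_Z)+C(I-\Pi)+o(1)I.$$
The matrix $B=\operatorname{diag}(B_X,B_Z)$ is real and block diagonal, and $\|B\|_F=O(\sqrt p)$. Moreover,
$$\mathbb E[\Xi_iB\Xi_i]\preceq\mathbb E[G_iBG_i]=\operatorname{diag}\Big(\mathbb E[(\bar Z^\top B_Z\bar Z)\bar X\bar X^\top],\ \mathbb E[(\bar X^\top B_X\bar X)\bar Z\bar Z^\top]\Big).$$
For a real unit vector $a$, Cauchy–Schwarz and (A3) give
$$\mathbb E[(\bar Z^\top B_Z\bar Z)(a^\top\bar X)^2]\le\operatorname{tr}(B_Z\Omega_Z)\,a^\top\Omega_Xa+\kappa\|B\|_F.$$
Since $p_Z/\chi=\chi p$, we have $\operatorname{tr}(B_Z\Omega_Z)\le(1+\delta)^2|\omega|^2\chi p+o(p)$. The other block is symmetric. Therefore
$$\mathbb E[\Xi_iR^*AR\Xi_i]\preceq\big((1+\delta)^2|\omega|^2+o(1)\big)pA\preceq\vartheta pA.\tag{3}$$

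*Step 2: consecutive factors.* By (A3), $\mathbb E|\operatorname{tr}(\Xi_1\Phi)|^2\le2\kappa\|\Phi\|_F^2$ for every complex matrix $\Phi$. Let $S=\Xi_1R_1\cdots R_{t-1}\Xi_t$. Integrate out $\Xi_1$ with this bound, and then $\Xi_2,\dots,\Xi_t$ in turn with (3). This yields
$$\mathbb E|\operatorname{tr}(S\Phi)|^2\le C(\vartheta p)^{t-1}\|\Phi\|_F^2.\tag{4}$$
If one link is thin, (3) improves $C$ to $o(1)$. With Cauchy–Schwarz, this handles the identity permutation and the reversal.

*Step 3: all other permutations.* Compare the paths $1,2,\dots,\ell$ and $\pi(1),\dots,\pi(\ell)$. Their common undirected edges split the indices into $j\ge2$ intervals. Each path has $j-1$ further edges, which we call private. At most
$$\binom{\ell-1}{j-1}j!\,2^j\le2(2\ell^2)^{j-1}$$
permutations have a given $j$.

Split each interval into its end indices, taken singly, and its interior if this is nonempty. Call the resulting $t\le3j$ sets *sites*. Every site is consecutive in both paths, and every private edge joins two single-index sites.

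A site $b$ contributes a product $S_b$, as in Step 2, to $k$. It contributes another such product $S_b'$ to $k_\pi$. By (4) and Cauchy–Schwarz, the matrix $\mathcal C_b=\mathbb E[\operatorname{vec}S_b\,(\operatorname{vec}S_b')^*]$ has norm at most $C(\vartheta p)^{|b|-1}$. Different sites are independent, so
$$\mathbb E[k\,\overline{k_\pi}]=\tau^\top\Big(\bigotimes_b\mathcal C_b\Big)\overline{\tau'}.$$
Here $\tau$ is the tensor product of $u$, $v$ and the $t-1$ links between sites in the first path. The tensor $\tau'$ is defined in the same way for the second path.

Given a set $\mathcal S$ of sites, arrange $\tau$ and $\tau'$ as matrices whose rows carry the indices belonging to $\mathcal S$. Then $\bigotimes_b\mathcal C_b$ acts by left and right multiplication. With $\|\cdot\|_*$ the nuclear norm,
$$|\mathbb E[k\,\overline{k_\pi}]|\le\|\tau\|_*\,\|\tau'\|\prod_b\|\mathcal C_b\|.$$

Both arranged matrices are Kronecker products. A link with exactly one end in $\mathcal S$ enters as a matrix, with nuclear norm at most $CN$ and operator norm at most $C$. Every other link enters as a vector of norm at most $C\sqrt N$. If $\mathcal S$ cuts $c$ edges of the first path and $c'$ of the second, then
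$$\|\tau\|_*\|\tau'\|\le C^tN^{t-1+(c-c')/2}.$$

We now choose $\mathcal S$. Take a matching of at least $(j-1)/2$ private edges of the first path. Put each matched pair, and each remaining site, into $\mathcal S$ independently with probability $1/2$. Matched edges are never cut. Every other private edge of either path is cut with probability $1/2$, and common edges cancel in $c-c'$. Thus some $\mathcal S$ has $c-c'\le-(j-1)/4$. For this set,
$$|\mathbb E[k\,\overline{k_\pi}]|\le C^t(\vartheta p)^{\ell-t}N^{t-1-(j-1)/8}\le C^j(\vartheta p)^{\ell-1}p^{-(j-1)/8}.$$
The sum over all these permutations is at most
$$C(\vartheta p)^{\ell-1}\sum_{j\ge2}(C\ell^2p^{-1/8})^{j-1}=o(1)(\vartheta p)^{\ell-1}.\qquad∎$$

### A.3 Proof of Theorem 1

#### A.3.1 Intuition

A resolvent expansion writes the error as a geometrically convergent sum of chains. Above the threshold, Neyman orthogonality controls the chains that involve only one nuisance parameter. Chains that involve both pass through the low-rank matrix $H$, so they have a thin link.

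#### A.3.2 Proofs

We may assume $\epsilon<\alpha/2$. Take $f$ and $\Gamma$ from Lemma 1, and choose $L$ so that $\bar\vartheta=\vartheta/(1-1/L)<1$.

We consider $T=Y-\theta D$ and $T=sD$. Since $\theta=\mathbb E[VY]/J$ is bounded, both choices satisfy $\|e_T\|\le C$. Put $c_T=QGe_T$. For the first choice, the primal equation gives $c_T=sHh_*$. Hence $\|c_T\|\le Cs$ for both.

*Bias.* The dual equation says that $QGe_D=sH\gamma_*$. By (1),
$$x=(e_D-\gamma_*)+f(H)\gamma_*,\qquad QGx=sHf(H)\gamma_*,\qquad QGy=f(H)c_T.\tag{5}$$
Also $QG(e_D-\gamma_*)=0$, and $\gamma_*$ lies in the range of $H$. Therefore
$$x^\top Gy=\mathbb E[VT]+\gamma_*^\top f(H)^2c_T=\mathbb E[VT]+O(sa_f^2).\tag{6}$$

*Expansion.* For $z\in\Gamma$, put
$$R(z)=Q(z-H)^{-1}Q,\qquad x(z)=e_D+R(z)Ge_D/s,\qquad y(z)=e_T+R(z)Ge_T/s.$$
The two vectors are bounded. The symmetric matrix $R(z)$ is a link, since $R(z)\Pi=\Pi/z$. The matrix $R(z)HR(z')$ is a thin link.

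Replace $G$ by $G+\Xi$ in (1). By Cauchy's formula and the resolvent series, the part of $x$ of degree $l\ge1$ in $\Xi$ is
$$-\frac1{2\pi i}\oint_\Gamma q(z)\,\big(R(z)\Xi/s\big)^l\,x(z)\,dz.$$
The same formula holds for $y$. By multilinearity, we obtain $\hat m_T$ by replacing the copies of $\Xi$ with $\Xi_i$ for distinct training indices and averaging.

Now write $G_j=G+\Xi_j$. Then $\hat m_T(O_j)-x^\top Gy$ is a sum of three kinds of terms.

- **(I)** The middle factor is $G$ and exactly one side has positive degree. The chain has $R(z)Gy/s$ or $R(z)Gx/s$ as an end vector.
- **(II)** The middle factor is $G$ and both sides have positive degree. The chain has the thin link $R(z)HR(z')$.
- **(III)** The middle factor is $\Xi_j$.

Each term is $s^{1-\ell}$ times an averaged chain of length $\ell=O(\log p)$ with bounded end vectors, integrated against a weight of total mass at most $Cb_f^2$. There are $O(\ell)$ terms of each length.

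Chains on different sets of observations are uncorrelated. Write $(n_1)_\ell$ for the falling factorial, which is at least $n_1^\ell/2$ for large $n$. By Lemma 3 and $p/s^2=n$, a scaled and averaged chain of kind (I) or (II) has second moment
$$\frac{s^{2-2\ell}}{(n_1)_\ell}\sum_\pi\mathbb E[k\,\overline{k_\pi}]\le\frac Cn\bar\vartheta^{\,\ell-1}.$$
For kind (III), the denominator is $(n_1)_{\ell-1}$, and only permutations that fix the held-out position occur. The bound is then $C\bar\vartheta^{\,\ell-1}$.

Let $\mu_T$ be the conditional mean of $\hat m_T(O_j)$ given the training set. It equals $x^\top Gy$ plus the terms of kinds (I) and (II). Summing over $\ell$ with Minkowski's inequality gives
$$\|\mu_T-x^\top Gy\|_{L^2}\le Cb_f^2/\sqrt n,\qquad \|\hat m_T(O_j)-\mu_T\|_{L^2}\le Cb_f^2.\tag{7}$$
The held-out scores are conditionally independent. Combining (6) and (7),
$$\|\bar m_T-\mathbb E[VT]\|_{L^2}\le Cs\,(a_f^2+b_f^2/\sqrt p).$$
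For $T=sD$ this shows that $\bar m_D=J+o_P(1)$. For $T=Y-\theta D$ we have $\mathbb E[VT]=0$ and $\hat\theta-\theta=\bar m_T/\bar m_D$. Lemma 1 now gives the rates in (a) and (b).

*Normality.* Let $\sigma>1$ and $T=Y-\theta D$. By (5), every chain of kind (I) has an end vector of norm $O(a_f)=o(1)$. Every chain of kind (II) has a thin link. Lemma 3 and (6) therefore give
$$\mu_T=o_P(n^{-1/2}).\tag{8}$$

Given the training set, the held-out scores are independent copies of $\bar Z^\top\hat B\bar X$, where $\hat B$ has $(D,Y)$ entry $1$. Their conditional variance $v$ is at least $1/\kappa$ by (A5), and is $O_P(1)$ by (7). The Berry–Esseen theorem, (A5) and (8) show that $\sqrt{n_2/v}\,\bar m_T\to_dN(0,1)$ uniformly.

The third-moment bound also shows that the sample variance of these scores, divided by $v$, tends to $1$ in probability. By (7) for $sD$, replacing $\theta$ with $\hat\theta$ changes their sample standard deviation by at most
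$$|\hat\theta-\theta|\,O_P(1/s)=O_P(p^{-1/2}).$$
Thus $\hat v/v\to1$ in probability, which proves (a).

*Part (c).* Here $\Pi=0$, so every link is thin. The terms of kind (III) with length at least $2$ sum to $o(1)$ in $L^2$. The remaining term is $x^\top\Xi_jy$, where $x=e_D-\gamma_*+o(1)$ and $y=e_T-h_*+o(1)$. Together with (8) and (A3), this gives the expansion. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Intuition

We give the mediator $m$ weak components with random directions. Below the threshold, the averaged likelihood of one component is a bounded holomorphic function of its strength $\lambda$. Its contribution to $\theta$ is proportional to $1/\lambda$. Lemma 2 lets us change the prior on one strength at a time, moving $\theta$ much more than the law of the data.

#### A.4.2 Proofs

We may assume $\epsilon<1-\alpha$. Put $\Delta=n^{-1/2}m^{1-\alpha-\epsilon}$. Suppose that the theorem fails. Then there is $\delta>0$ such that, along a subsequence,
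$$P(|\tilde\theta-\theta|\le\Delta)\ge\delta\tag{9}$$
for every law in the restricted class.

By (2), we can choose $\sigma<\rho<\rho'<1$ with $w_\rho(0)<\alpha'=\alpha+\epsilon/2$. Put $\beta^2=c\sqrt p/n$. The constant $0<c\le\min\{\sigma^2,1-\rho\}$ is chosen in Step 2.

*Step 1: the models.* Take orthonormal $u_1,\dots,u_m\in\mathbb R^{p_Z}$, orthonormal $v_1,\dots,v_m\in\mathbb R^{p_X}$, and $\lambda_j\in\pm[\sigma,\rho]$. Let the following be independent:

- a uniform sign $S$;
- a variable $Y\sim N(0,1)$;
- a centered Gaussian pair $(X^0,Z^0)$ with identity marginal covariances and $\mathbb E[Z^0X^{0\top}]=s\sum_j\lambda_ju_jv_j^\top$.

Set
$$D=S/2,\qquad X=X^0+\beta S\sum_jv_j,\qquad Z=Z^0+\beta Y\sum_ju_j.$$
Direct substitution gives $\Sigma=s\sum_j\lambda_ju_jv_j^\top$, $J=1/4$, and
$$h_*=\frac\beta s\sum_j\frac{v_j}{\lambda_j},\qquad \gamma_*=\frac\beta{2s}\sum_j\frac{u_j}{\lambda_j},\qquad \theta=-\frac{2c}{\sqrt n}\sum_j\frac1{\lambda_j}.\tag{10}$$

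Since $m\beta^2\le cs^2$, conditions (A1), (A2) and (A4) hold, and $\|\mathbb E[OO^\top]\|\le4$. The vector $O$ is a linear image of $S$ and independent standard Gaussians. Hence $\operatorname{Var}(O^\top BO)\le2\cdot4^2\|B\|_F^2$, which gives (A3).

For (A5), note that
$$\operatorname{Var}(Y\mid D,X,Z)\ge\big(1+m\beta^2/(1-\rho)\big)^{-1}\ge1/2.$$
The coefficient of $Y$ in $\xi$ is $D$ plus a linear form in $Z$, so its second moment is at least $1/4$. Thus $\operatorname{Var}\xi\ge1/8$. Hypercontractivity [17] bounds the $L^3$ norm of a quadratic polynomial in independent signs and Gaussians by twice its $L^2$ norm. This gives the third-moment bound.

To obtain a structural model, let $U=(u_1,\dots,u_m)$, $F=(v_1,\dots,v_m)$ and $\Lambda=\operatorname{diag}(\lambda_j)$. Define
$$M=\beta S\mathbf 1+s\Lambda(I+\beta^2\mathbf 1\mathbf 1^\top)^{-1}U^\top Z.$$
The second summand is Gaussian and independent of $D$. Gaussian regression gives three further facts.

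- The error $X-FM$ is independent of $(D,Z)$.
- The vector $U^\top Z$ is linear in $(M,D)$, and the rest of $Z$ is independent noise.
- The outcome $Y$ is linear in $(U^\top Z,X-FM)$, hence in $(D,M,X)$, plus an independent error.

These equations follow the graph of [1], including its optional edges $D\to Z$ and $X\to Y$. The matrix $F$ has full column rank. By Lemma 1 and Theorem 2 of [1], the controlled direct effect is the $\theta$ in (10). All of this also holds with $m-1$ components.

*Step 2: one component.* Draw the two orthonormal frames independently and uniformly. Condition on every component except the $j$th, and let $P_0$ be the law with that component deleted. Then $v_j$ and $u_j$ are independent and uniform on unit spheres in spaces of dimensions $d_X=p_X-m+1$ and $d_Z=p_Z-m+1$.

Condition also on the sample vectors $\mathbf S,\mathbf Y\in\mathbb R^n$. Their law is the same in all the models. We work on the event $\mathcal E=\{\|\mathbf Y\|^2\le2n\}$, whose probability tends to $1$.

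Under $P_0$, the coordinates of $X_i$ and $Z_i$ in the two complementary spaces are standard Gaussian and independent of everything else. Adding a component of strength $\lambda$ gives the likelihood ratio
$$\sum_{\mathbf a,\mathbf b\in\mathbb N^n}c_{\mathbf a\mathbf b}(\lambda)\prod_i\mathrm{He}_{a_i}(v_j^\top X_i)\,\mathrm{He}_{b_i}(u_j^\top Z_i).$$
Here $\mathrm{He}$ denotes the probabilists' Hermite polynomials. By their generating function, the coefficients are the polynomials in $\lambda$ defined by
$$\sum c_{\mathbf a\mathbf b}(\lambda)\,\mathbf x^{\mathbf a}\mathbf y^{\mathbf b}=\exp\big(\beta\mathbf S^\top\mathbf x+\beta\mathbf Y^\top\mathbf y+s\lambda\,\mathbf x^\top\mathbf y\big).$$

Let $L_\lambda$ be the average of this series over $(u_j,v_j)$, and allow complex $|\lambda|\le\rho'$. Let $t_X$ be the inner product of two independent copies of $v_j$, and define $t_Z$ likewise. Hermite orthogonality gives
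$$\|L_\lambda\|^2_{L^2(P_0)}=\mathbb E\sum|c_{\mathbf a\mathbf b}(\lambda)|^2\,\mathbf a!\,\mathbf b!\;t_X^{|\mathbf a|}t_Z^{|\mathbf b|}.$$
The sum factors over observations. Each factor is evaluated by the Gaussian identity
$$e^{a'\partial_x+b'\partial_y+\zeta'\partial_x\partial_y}\,e^{ax+by+\zeta xy}\Big|_{x=y=0}=\frac1{1-\zeta\zeta'}\exp\frac{aa'+bb'+\zeta a'b'+\zeta'ab}{1-\zeta\zeta'},$$
valid for $|\zeta|,|\zeta'|<1$. The result is
$$\|L_\lambda\|^2=\mathbb E\left[(1-s^2|\lambda|^2t_Xt_Z)^{-n}\exp\frac{\beta^2\big(nt_X+\|\mathbf Y\|^2t_Z+2s\,t_Xt_Z\,\mathbf S^\top\mathbf Y\operatorname{Re}\lambda\big)}{1-s^2|\lambda|^2t_Xt_Z}\right].\tag{11}$$

On $\mathcal E$, the exponent is at most $C\sqrt p\,(|t_X|+|t_Z|)$. For the first factor, expand the logarithm and use $ns^2=p$, $s\le1$ and $2p|t_Xt_Z|^l\le p_Xt_X^{2l}+p_Zt_Z^{2l}$. This bounds it by
$$(1-t_X^2)^{-\rho'^2p_X/2}\,(1-t_Z^2)^{-\rho'^2p_Z/2}.$$
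The density of $t_X$ is at most $\sqrt{d_X}\,(1-t^2)^{(d_X-3)/2}$, and $d_X/p_X\to1$. The same holds for $t_Z$. Since $\rho'<1$, we conclude that
$$\sup_{|\lambda|\le\rho'}\|L_\lambda\|^2\le\Big(C\sqrt p\int_{\mathbb R}e^{-pt^2/C+C\sqrt p|t|}\,dt\Big)^2\le C.\tag{12}$$

At $\lambda=0$, the bound $\mathbb E e^{at_X}\le e^{a^2/(2d_X)}$, its analogue for $t_Z$, and (11) give $\|L_0-1\|^2\le e^{Cc^2}-1$. Choose $c$ so that $\|L_0-1\|\le\delta/2$.

*Step 3: changing the priors.* Put $\tau=2c/(\sqrt n\Delta)=2c\,m^{-(1-\alpha-\epsilon)}$, which tends to $0$. Fix $k\ge2$ with $\tau^{k+1}=O(1/m)$. Take $\mu$ from Lemma 2 with $\eta=1/m$, so that
$$g:=\int\lambda^{-1}d\mu\ge m^{-\alpha-\epsilon/2}/C.$$
Adding the same point mass at $\sigma$ to the positive and negative parts of $\mu$ gives probability measures $\pi_\pm$ with $\pi_+-\pi_-=\mu$.

Let $\varphi=\tanh$. Draw the strengths independently, the first $j$ from $\pi_+$ and the rest from $\pi_-$. Let $I_j\in[-1,1]$ be the resulting expectation of $1_{\mathcal E}\,\varphi((\tilde\theta-\theta)/\Delta)$.

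To compare $I_j$ with $I_{j-1}$, condition on the other components. Put
$$\xi=\frac{\tilde\theta-\theta(P_0)}\Delta,\qquad F_l(\lambda)=\mathbb E_{P_0}\big[1_{\mathcal E}\,\varphi^{(l)}(\xi)\,L_\lambda\big].$$
The terms in the series for $L_\lambda$ are orthogonal. By (12), each $F_l$ is therefore a bounded pointwise limit of real polynomials on $|\lambda|<\rho'$. So it is holomorphic and bounded there, with real Taylor coefficients. Since $L_0\ge0$, applying (9) to $P_0$ gives
$$F_1(0)\ge\varphi'(1)\,(\delta/2-o(1)).$$

By (10), adding the component changes $\xi$ to $\xi+\tau/\lambda$. Taylor's theorem shows that the conditional value of $I_j-I_{j-1}$ is
$$\sum_{l=0}^k\frac{\tau^l}{l!}\int\lambda^{-l}F_l(\lambda)\,d\mu(\lambda)+O(\tau^{k+1}).$$
Split each $\lambda^{-l}F_l$ into its principal part at $0$ and a bounded holomorphic part. By Lemma 2, the holomorphic part contributes $O(1/m)$. The principal part contributes $g$ times the residue, which is bounded. The conditional difference is therefore
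$$\tau g\,\big(F_1(0)+O(\tau)\big)+O(1/m),$$
uniformly in the other components. Summing over $j$ gives
$$2\ge I_m-I_0\ge m\tau g/C-C\ge m^{\epsilon/2}/C-C\to\infty.$$
This is a contradiction. ∎

### A.5 Proof of Proposition 3

(i) Condition on the fitted regressions. Since $\mathbb E[O\mid W]=0$, the matrix $G$ changes by $\delta_n=o(n^{-1/2})$ in norm. Hence $H$ and the resolvents on $\Gamma$ change by $O(\delta_n/s)=o(1)$. With the original $\Pi$, links remain links and thin links remain thin. The bounds on $\Pi_X\Omega_X\Pi_X$ and $\Pi_Z\Omega_Z\Pi_Z$ acquire a factor $1+o(1)$, which (3) absorbs. Thus (7) still holds.

By Cauchy's formula, $x$ and $y$ change by $O(b_f\delta_n/s)$ within the range of $Q$. By (5), $x^\top Gy$ then changes by $O(b_f^2\delta_n)$, which is negligible in (7). When $\sigma>1$, the vectors $QGx/s$ and $QGy/s$ remain $o(1)$ for $T=Y-\theta D$, so (8) holds. Finally, the fourth-moment condition on $\nu$ shows that the leading term in (c) changes by $o(1)$ in $L^2$.

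(ii) Append $t\phi$, where $t=t_0\sqrt s$ and $t_0$ is a large constant. The new cross-covariance is
$$\begin{pmatrix}I&B_Z/t\\0&I\end{pmatrix}\begin{pmatrix}\Sigma&0\\0&t^2I\end{pmatrix}\begin{pmatrix}I&0\\B_X^\top/t&I\end{pmatrix}.$$
The outer factors are within $\sqrt\kappa/t_0$ of the identity, and the added coordinates change $s$ by a factor $1+o(1)$. This gives (A2) with $\sigma'$. Condition (A3) is preserved by bounded linear maps.

A vector in the kernel has the form $(u;-B_X^\top u/t)$ with $u\in\ker\Sigma$. Its inner product with the new outcome proxy is $u^\top X$. The same holds for $Z$, which gives (A4).

The new dual solutions are exactly the vectors $(\gamma;(B_D^\top-B_Z^\top\gamma)/t)$, where $\gamma$ solves the original dual equation. The one of minimum norm has $\|\gamma\|^2\le\|\gamma_*\|^2+C/t_0^2$. Since $\gamma-\gamma_*$ is orthogonal to $\gamma_*$, we get $\|\gamma-\gamma_*\|\le C/t_0$. So $J$ changes by $O(1/t_0)$.

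Finally, $(h_*;(B_Y^\top-\theta B_D^\top-B_X^\top h_*)/t)$ is a bounded solution of the new primal equation with the same $\theta$. This gives (A1). ∎
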